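# A Sharp Threshold for the Expected Transient of Supervisory Switching Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how small a supervisor can keep the state of an unknown linear plant while it switches among $N$ controllers and injects a Gaussian probe of fixed variance. Sun and Jadbabaie identify the plant with high probability in $O(\alpha\,\mathrm{polylog}N)$ steps, where $\alpha$ is the independence number of a feedback-information graph. We show that the expected transient can be exponential in $N$ for every supervisor, even when $\alpha=1$.

Let $\lambda>1$ bound the closed-loop growth per step, and let $s$ be the probe's signal-to-noise ratio. For a family with one state, $N$ inputs and a complete graph, the best achievable $p$th moment of the state is polynomial in $N$ if and only if $p\log\lambda<s/2$. Above this threshold it is $\exp((p\log\lambda-s/2+o(1))N)$. Below it, it is $N^{\rho_\star+o(1)}$, where
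$$\frac{\rho_\star}{2}\log\Big(1+\frac{s}{1+\rho_\star}\Big)=p\log\lambda .$$
This exponent is achievable for every uniformly regular, partially observed family with fixed state and output dimensions and separated first Markov parameters. For that class, the optimal worst-case identification time is $(2+o(1))\log N/\log(1+s)$. For general graphs, with probing horizon two, $s\le1$ and dimensions polynomial in $N$, the worst-case threshold is $p\log\lambda\asymp s/\alpha$.

## 1 Introduction

This paper concerns the limits of finite-time guarantees in supervisory switching control. The plant is one of $N$ known models, each model comes with a stabilizing controller, and a supervisor decides from the outputs which controller to apply [4]. A wrong choice can destabilize the loop, so the state may grow exponentially for as long as the search lasts.

Sun and Jadbabaie [1] recently shortened this search by testing many models on one trajectory. They record which controllers can test which models in a *feedback-information graph*. At fixed confidence, their algorithm needs $O(\alpha\log^3N)$ steps, compared with $O(N\,\mathrm{polylog}N)$ in [2]. The bound holds for any positive signal-to-noise ratio and any number of inputs.

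That guarantee holds with high probability, whereas control performance is usually measured by an expected cost. The rare runs in which identification is slow are also those in which the state is largest. It is therefore natural to ask whether some supervisor can carry the benefit of cross-model evaluation over to moments of the state.

The answer depends on how the probe compares with the instability. In our example, the true model can stay hidden for $t$ steps with probability about $e^{-st/2}$, for $t$ up to nearly $N$. Meanwhile the state grows by $\lambda^t$. This gives the threshold $p\log\lambda=s/2$. Below the threshold, the main difficulty is to show that no other arrangement of separated models is harder. Appendix A discusses related work and the origins of the tools we use.

**Contributions.** All upper bounds assume uniform norm bounds and uniformly stable matched loops (Assumption 1).

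1. In Section 3, we show that a list of constant size contains the true model with the error exponent of a random Gaussian code (Proposition 2). This holds for any models with separated first Markov parameters and fixed output dimension, under any switching.
2. In Section 4, we determine the threshold and the growth exponents on both sides of it for a scalar family with $N$ inputs. Below the threshold, this family is the worst case among families as in item 1 with fixed state dimension (Theorem 4). For the same class we find the leading constant of the identification time (Theorem 5).
3. We show that the independence number divides the threshold (Theorem 6). The upper and lower bounds agree up to a constant factor for probing horizon two and $s\le1$. The lower bound uses dimensions and controller gains of order $N$.

## 2 Problem settings

We use the architecture of [1]. Model $i\in[N]$ is
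$$x_{t+1}=A_ix_t+B_i\bar u_t+w_t,\qquad y_t=C_ix_t+\eta_t,\qquad x_0=0,$$
with independent noises $w_t\sim\mathcal N(0,\sigma_w^2I)$ and $\eta_t\sim\mathcal N(0,\sigma_\eta^2I)$. We allow $\sigma_\eta=0$. The controllers share a state $\check x_t$, with $\check x_0=0$. If controller $j_t$ is active and $o_t=(y_t,\check x_t)$, then
$$\bar u_t=u_t+K_{j_t}o_t,\qquad \check x_{t+1}=F_{j_t}o_t .$$
The probes $u_t\sim\mathcal N(0,I)$ are independent. Unit variance is only a choice of units.

A *supervisor* is any rule, possibly randomized, that chooses $j_t$ from $y_{0:t}$ and $u_{0:t-1}$. Let $\mathcal F_t$ be its information once $j_t$ is chosen. We write $\mathbb P_i$ and $\mathbb E_i$ when the true index is $i$. The quantity of interest is
$$\mathcal M_p=\inf_{\text{supervisors}}\ \max_{i\in[N]}\ \sup_{t\ge0}\ \mathbb E_i\|x_t\|^p .$$

Put $\xi_t=(x_t,\check x_t)$ and $H_{[i,j]}=[B_iK_j;F_j]$. The closed-loop matrix is
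$$A_{[i,j]}=\mathrm{diag}(A_i,0)+H_{[i,j]}\,\mathrm{diag}(C_i,I).$$
Let $d$ bound the dimensions of $\xi_t$ and $y_t$. The input dimension is unrestricted.

By Kalman filtering, the law of $y_{t+1}$ under $\mathbb P_i$, given $\mathcal F_t$ and $u_t$, is
$$\mathcal N(m_{i,t}+C_iB_iu_t,\ \Sigma_{i,t}), \tag{1}$$
where $m_{i,t}$ is $\mathcal F_t$-measurable and $\Sigma_{i,t}$ is deterministic. The *likelihood* $\ell_{i,t}$ is the product of these densities at $y_1,\dots,y_t$.

**Assumption 1 (Regularity).** There are $\lambda>1$ and $\Lambda\ge2$ such that, for all $i,j,t$,
$$\|A_{[i,j]}\|\le\lambda,\qquad \|A_{[i,i]}^t\|\le\Lambda(1-1/\Lambda)^t,\qquad \Sigma_{i,t}\succeq\Lambda^{-2}I,$$
and $\|B_i\|,\|C_i\|,\|H_{[i,j]}\|,\sigma_w,\sigma_\eta\le\Lambda$.

Our exact results use the separation condition of [1] with horizon one.

**Assumption 2 (One-step separation).** There are $\gamma,\sigma>0$ with $\gamma^2/(2\sigma^2)\ge s$ such that $\|C_iB_i-C_kB_k\|\ge\gamma$ for $i\ne k$, and $\Sigma_{i,t}\preceq\sigma^2I$ for all $i,t$.

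For a horizon $h$, let $G_{[i,j]}$ be the response of $y_{t+h}$ to $(u_t,\dots,u_{t+h-1})$ when controller $j$ is held on plant $i$. The next assumption isolates the two properties that the probing directions of [1] are designed to provide.

**Assumption 3 (Graph separation).** There is a directed graph on $[N]$, with all self-loops and independence number $\alpha$, and there are $\gamma,\sigma>0$ with $\gamma^2/(2\sigma^2)\ge s$. For each edge $j\to i$ and each $k\ne i$, some unit vector $a$ satisfies:

- $\|a^\top(G_{[k,j]}-G_{[i,j]})\|\ge\gamma$;
- under $\mathbb P_i$, with controller $j$ held for $h$ steps, $\mathrm{Var}(a^\top y_{t+h}\mid\mathcal F_t,u_{t:t+h-1})\le\sigma^2$.

Assumption 2 implies Assumption 3 with $h=1$ and the complete graph.

**Definition 1 (Scalar family).** The family $\mathcal S_N$ has $N$ inputs, $\sigma_w=1$, and
$$x_{t+1}=\lambda x_t+\sqrt s\,\bar u_t(i)+w_t,\qquad y_t=x_t,\qquad K_j=-\frac{\lambda}{\sqrt s}\,e_j .$$

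Exactly one of $N$ actuators is connected, and $A_{[i,j]}=\lambda\mathbb 1\{i\ne j\}$. Assumptions 1 and 2 hold with $\Lambda=\max\{2,\lambda,\sqrt s\}$, $\gamma=\sqrt{2s}$ and $\sigma=1$.

Every pair $(i,j)$ also satisfies Definitions 1 and 2 of [1], with $h=1$, any margin below $\sqrt{2s}$, and constants independent of $N$. The feedback-information graph of $\mathcal S_N$ is therefore complete.

## 3 List evaluation criterion

Our criterion returns a short list of models. Given a prior $\pi$ with full support, let $\mathcal L_t$ contain the $n$ indices with the largest $\pi_i\ell_{i,t}$, or all indices if $N\le n$. Its error is governed by Gallager's function for Gaussian inputs [9],
$$E(\rho)=\frac\rho2\log\Big(1+\frac s{1+\rho}\Big),\qquad\rho>0 .$$
This function increases strictly from $0$ to $s/2$, and $E(\rho)/\rho\to\frac12\log(1+s)$ as $\rho\to0$. Throughout, $r=1+\rho$.

### 3.1 Part 1: A single observation

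In $\mathcal S_N$, the responses of different models to the probe are independent, like the words of a random code. In general they can be strongly correlated. The next lemma shows that correlation costs almost nothing if no model has much weight.

Let $\varphi_\Sigma$ be the density of $\mathcal N(0,\Sigma)$, and write $\|f\|_r^r=\mathbb E_{u\sim\mathcal N(0,I)}\int|f(u,y)|^r\,dy$.

**Lemma 1.** *Suppose Assumptions 1 and 2 hold, and let $\rho,\varepsilon>0$. There is $L=L(\rho,\varepsilon,s,\Lambda,d)$ with the following property. For any $t$ and any vectors $m_k$, put $f_k(u,y)=\varphi_{\Sigma_{k,t}}(y-m_k-C_kB_ku)^{1/r}$. Then every probability vector $q$ satisfies*
$$\Big\|\sum_kq_kf_k\Big\|_r\le e^{-E(\rho)/r}+\varepsilon+L\max_kq_k .$$

### 3.2 Part 2: Keeping the weights small

The posterior eventually concentrates, so Lemma 1 cannot be iterated with posterior weights. We use instead the potential
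$$\Phi(a)=\Big(n!\sum_{|S|=n}\prod_{i\in S}a_i\Big)^{1/n},\qquad a_i=(\pi_i\ell_{i,t})^{1/r}. \tag{2}$$
It dominates the total weight outside the list, and its linearization gives each model weight at most $1/n$.

### 3.3 Guarantee for the criterion

**Proposition 2.** *Suppose Assumptions 1 and 2 hold, and let $\rho>0$ and $0<E'<E(\rho)$. There is a list size $n=n(\rho,E',s,\Lambda,d)$ such that, for every full-support prior, every supervisor and every $t$,*
$$\sum_i\pi_i\,\mathbb P_i(i\notin\mathcal L_t)\le N^\rho e^{-E't}.$$

The list size does not depend on $N$ or on the number of inputs. Both results are proved in Appendix C.

## 4 Main algorithm and performance limits

To try out the controllers on a list, the supervisor monitors
$$V_{t+1}=\mu V_t+\|o_t\|,\qquad V_0=0,\qquad\mu=1-1/(2\Lambda).$$
An episode $[t,t+\tau]$ *passes* if $V_{t+\tau}\le V_t/2$, and *fails* otherwise.

> **Algorithm 1: List-based supervision**
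>
> **Input:** exploration length $D$, episode length $\tau$, list size $n$.
>
> For rounds $m=1,2,\dots$:
> 1. Explore for $D$ steps.
> 2. Form a list of at most $n$ models from the data so far.
> 3. For each $j$ on the list, apply controller $j$ in episodes of length $\tau$ until one fails.

The algorithm never commits. On $\mathcal S_N$, any positive probability of committing to a wrong controller would make the moments unbounded.

**Proposition 3.** *Suppose Assumption 1 holds. Fix $p>0$, $g>p\log\lambda$ and $n$. There are $\tau$ and $D_0$ such that, for every $D\ge D_0$ and any rules in steps 1 and 2,*
$$\sup_t\mathbb E_i\|x_t\|^p\le C\,d^{p/2}\,\mathbb E_i\big[e^{gDJ}\big],$$
*where $J$ is the number of lists that omit $i$. Here $\tau$ and $D_0$ depend only on $(p,g,n,\lambda,\Lambda)$, and $C$ depends on these and $D$.*

The proof is in Appendix D. We now state the main result. All asymptotics are as $N\to\infty$ with the other parameters fixed.

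**Theorem 4.** *Fix $\lambda>1$, $s>0$ and $p>0$.*

*(a) Suppose $p\log\lambda<s/2$, and let $\rho_\star$ solve $E(\rho_\star)=p\log\lambda$. For every $\rho>\rho_\star$, every family satisfying Assumptions 1 and 2 has*
$$\mathcal M_p\le C(p,\rho,\lambda,s,\Lambda,d)\,N^\rho .$$
*The family $\mathcal S_N$ has $\mathcal M_p\ge N^{\rho_\star}e^{-O(\sqrt{\log N})}$.*

*(b) If $p\log\lambda=s/2$, then $\mathcal S_N$ has $\mathcal M_p\ge e^{\Omega(\sqrt N)}$.*

*(c) If $p\log\lambda>s/2$, then $\mathcal S_N$ has $\mathcal M_p=\exp\big((p\log\lambda-s/2+o(1))N\big)$.*

*Proof outline.* For the upper bound in (a), Proposition 2 gives $J$ an exponential tail, which we insert in Proposition 3. For the lower bounds, a plant in $\mathcal S_N$ runs in open loop until its own controller is used. By time $t$ the supervisor has chosen at most $t+1$ controllers, so it acts as a list decoder. A change of measure bounds from below the probability that this list misses the truth while the state has size $\lambda^t$. Appendix E has the details. ∎

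For example, take $\lambda=2$ and $p=2$. The optimal mean-square transient on $\mathcal S_N$ is $N^{1+o(1)}$ at $s=30$, $N^{2+o(1)}$ at $s=9$, and $N^{4+o(1)}$ at $s=5$. It is exponential for $s<4\log2\approx2.77$. Each lower bound is attained at a time $t<N$, so it also bounds the expected cumulative cost of the first $N$ steps.

The same method shows how far the high-probability bound of [1] can be improved under one-step separation.

**Theorem 5.** *Let $T_N=2\log N/\log(1+s)$, and fix $\varepsilon\in(0,1)$.*

*(a) Suppose Assumptions 1 and 2 hold with $s,\Lambda,d$ fixed. Under any fixed controller, some estimator finds the true index within $(1+\varepsilon)T_N$ steps with probability $1-o(1)$, uniformly over families and true indices.*

*(b) On $\mathcal S_N$, let the true index $i$ be uniform and let $t=\lfloor(1-\varepsilon)T_N\rfloor$. For every supervisor, with probability $1-o(1)$, we have $i\notin\{j_0,\dots,j_t\}$ and $|x_t|\ge\lambda^{t-1}/t$.*

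Finally we turn to incomplete graphs. In [1], $\alpha$ multiplies the identification time. Here it determines, up to a constant factor, which moments can be kept polynomial.

**Theorem 6.** *(a) Under Assumptions 1 and 3,*
$$p\log\lambda<\frac{1-(1+s)^{-1/4}}{2\alpha h}\quad\Longrightarrow\quad\mathcal M_p\le C(p,\lambda,s,\Lambda,\alpha,h)\,d^{p/2}N .$$

*(b) Fix $\lambda>1$, $s\in(0,1]$ and an integer $\alpha\ge1$. For every large multiple $N$ of $\alpha$, there is a family satisfying Assumptions 1 and 3 with $h=2$, $d=N+2$ and $\Lambda=\max\{2,\lambda\}$, whose feedback-information graph consists of $\alpha$ disjoint cliques, and for which*
$$p\log\lambda>3s/\alpha\quad\Longrightarrow\quad\mathcal M_p\ge e^{\Omega(N)} .$$

For $s\le1$, concavity gives $1-(1+s)^{-1/4}\ge(1-2^{-1/4})s$. So for $h=2$ and $d$ polynomial in $N$, the worst-case critical value of $p\log\lambda$ lies between $s/(26\alpha)$ and $3s/\alpha$. Theorems 5 and 6 are proved in Appendices F and G.

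## 5 Conclusion

With a probe of fixed variance, a complete feedback-information graph does not ensure a polynomial expected transient. For regular, one-step separated families of fixed state and output dimension, the worst-case $p$th moment is polynomial exactly when $s>2p\log\lambda$, and Gallager's function gives its degree.

Our hard instances have order $N$ inputs. The exponents for a bounded number of inputs, and the exact threshold for longer horizons and general graphs, are not determined here.

## Appendix A: Additional related work

**Finite model classes.** High-probability identification in $O(\log N)$ steps is known for stable partially observed systems [3] and for fully observed systems [5]. The lower bound in [5] compares two models at a time and does not grow with $N$. Theorem 5 gives matching leading constants.

Muehlebach, He and Jordan [6] bound expected regret for fully observed models. They use a probe variance that depends on $N$ and assume a separate persistence-of-excitation condition. The regret bound of [7] assumes known dynamics and stabilizing candidates. Chen and Hazan [8] prove that black-box control has a cost exponential in the state dimension, whereas $\mathcal S_N$ has one state.

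**Information theory.** The function $E$ and the power $1/(1+\rho)$ come from Gallager [9]. Our lower bounds adapt the sphere-packing argument for list decoding [10]. The same function governs guessing moments [11]. The comparison of an error exponent with $p\log\lambda$ is due to Sahai and Mitter [12], who study a known plant controlled over a noisy channel.

List-decoding exponents for Gaussian channels are studied in [13], and a threshold of the form $T_N$ appears in sparse regression [14]. In those works the codebook is designed or has a specific structure. Proposition 2 assumes only bounded, pairwise separated responses, and allows arbitrary history-dependent offsets.

**Switching logic.** Step 3 of Algorithm 1 is a pre-routed search in the style of Fu and Barmish [15]. The signal $V_t$ is a state-norm estimator in the sense of [16].

## Appendix B: Mathematical preliminaries

### Notations

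For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. Constants $C$ may change from line to line. They never depend on $N$, on time, or on the input dimension.

### Technical lemmas

We use two published inequalities.

- **Pisier [17].** For $r\ge1$ there is $c_r$ such that, in any dimension, every smooth Lipschitz function $F$ of a standard Gaussian vector satisfies $\mathbb E|F-\mathbb EF|^r\le c_r\,\mathbb E\|\nabla F\|^r$.
- **Marcus–Lopes [18].** For $n\le N$, the function $\Phi$ in (2) is concave on the positive orthant.

**Lemma 7.** *Let $u\sim\mathcal N(0,I)$, $\Sigma\succ0$ and $\Sigma'=\Sigma+RR^\top/r$. Then*
$$\mathbb E\big[\varphi_\Sigma(y-Ru)^{1/r}\big]=\Big(\frac{\det\Sigma}{\det\Sigma'}\Big)^{\rho/(2r)}\varphi_{\Sigma'}(y)^{1/r}.$$

*Proof.* In dimension $k$, we have $\varphi_\Sigma^{1/r}=r^{k/2}\det(2\pi\Sigma)^{\rho/(2r)}\varphi_{r\Sigma}$. Averaging over $u$ turns $\varphi_{r\Sigma}$ into $\varphi_{r\Sigma'}$. Now apply the same identity to $\Sigma'$. ∎

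**Lemma 8.** *Suppose Assumptions 1 and 3 hold, and let $k\ne i$. Then $Y_t=(\ell_{k,t}/\ell_{i,t})^{1/2}$ is a $\mathbb P_i$-supermartingale. If $j\to i$ and controller $j$ is held for $h$ steps from time $t$, then*
$$\mathbb E_i[Y_{t+h}\mid\mathcal F_t]\le(1+s)^{-1/4}Y_t .$$

*Proof.* Over any window, the conditional mean of the ratio of the $Y$'s is the Bhattacharyya coefficient $\int\sqrt{dP\,dP'}$ of the two conditional laws of the new data. It is at most $1$, and it cannot decrease when data are discarded.

Keep only $\mathbf u=u_{t:t+h-1}$ and $a^\top y_{t+h}$. Given $\mathbf u$, the two laws are Gaussian, with variances $v\le\sigma^2$ and $v'$. Their means differ by $m+b^\top\mathbf u$, where $\|b\|\ge\gamma$. The coefficient is therefore at most
$$\Big(\frac{2\sqrt{vv'}}{v+v'}\Big)^{1/2}\mathbb E\exp\Big(-\frac{(m+b^\top\mathbf u)^2}{4(v+v')}\Big)\le\Big(\frac{2\sqrt{vv'}}{v+v'+\gamma^2/2}\Big)^{1/2}\le\Big(\frac v{v+\gamma^2/2}\Big)^{1/4}.$$
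The last step is the AM–GM inequality for $v'$ and $v+\gamma^2/2$. The right side is at most $(1+s)^{-1/4}$. ∎

**Lemma 9.** *Let $M>0$. Suppose that for every full-support prior $\pi$, some procedure has risks $R_i\ge0$ with $\sum_i\pi_iR_i\le M$. Then a finite convex combination of these risk vectors has all coordinates at most $3M$.*

*Proof.* For any probability vector $\pi$, the procedure for the average of $\pi$ and the uniform prior has $\sum_i\pi_iR_i\le2M$. Apply the minimax theorem to the simplex and the convex hull of the risk vectors. ∎

Our risks are error probabilities or $\sup_t\mathbb E_i\|x_t\|^p$. Drawing a procedure at random at time $0$ gives risks no larger than the corresponding convex combination.

## Appendix C: Proofs of Lemma 1 and Proposition 2

### C.1 Proof of Lemma 1

Write $G_k=C_kB_k$ and $\Sigma_k=\Sigma_{k,t}$. The assumptions give $\|G_k\|_F\le b:=\sqrt d\,\Lambda^2$ and $\gamma\ge\sqrt{2s}/\Lambda$. We choose $\kappa,\theta\in(0,1)$ in Steps 2 and 3.

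The matrix $\sum_kq_kG_k^\top G_k$ has trace at most $b^2$. Let $\Pi$ project onto its eigenvectors with eigenvalue above $\theta$, and put $R_k=G_k(I-\Pi)$. Then
$$\operatorname{rank}\Pi\le b^2/\theta,\qquad\sum_kq_k\|R_kv\|^2\le\theta\quad\text{for all unit vectors }v. \tag{3}$$

**Step 1: Few residuals are small.** Call $k$ *exceptional* if $\|R_k\|_F^2<(1-\kappa)\gamma^2/2$.

The matrices $G_k\Pi$ lie in a Frobenius ball of radius $b$ and dimension at most $db^2/\theta$. Partition this ball into cells of squared diameter at most $\kappa\gamma^2/2$. The number of cells is bounded in terms of $(\kappa,\theta,s,\Lambda,d)$.

By Pythagoras, distinct indices in one cell satisfy $\|R_k-R_l\|_F^2\ge(1-\kappa/2)\gamma^2$. Suppose a cell has $c$ exceptional indices. Summing over them, as in Rankin's bound [19], gives
$$c(c-1)(1-\kappa/2)\gamma^2\le\sum_{k,l}\|R_k-R_l\|_F^2\le2c\sum_k\|R_k\|_F^2\le c^2(1-\kappa)\gamma^2 .$$
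Thus $c\le2/\kappa$. The total number of exceptional indices is at most some $L=L(\kappa,\theta,s,\Lambda,d)$.

**Step 2: Averaging over the residual input.** Let $\bar f_k$ be the average of $f_k$ over $(I-\Pi)u$. Lemma 7, together with $\det(I+S)\ge1+\operatorname{tr}S$ for $S\succeq0$, gives
$$\|\bar f_k\|_r=\det\Big(I+\tfrac1r\Sigma_k^{-1/2}R_kR_k^\top\Sigma_k^{-1/2}\Big)^{-\rho/(2r)}\le\Big(1+\frac{\|R_k\|_F^2}{r\sigma^2}\Big)^{-\rho/(2r)}.$$
This is always at most $1$. For nonexceptional $k$, it is at most $(1+(1-\kappa)s/r)^{-\rho/(2r)}$. Choose $\kappa$ so that the latter is at most $e^{-E(\rho)/r}+\varepsilon/2$. Then $\bar F=\sum_kq_k\bar f_k$ satisfies
$$\|\bar F\|_r\le e^{-E(\rho)/r}+\varepsilon/2+L\max_kq_k . \tag{4}$$

**Step 3: The mixture is close to its average.** Let $F=\sum_kq_kf_k$. Its gradient in the variable $(I-\Pi)u$ is $-\sum_kq_kR_k^\top\nabla_yf_k$. For a unit vector $v$ and $r'=r/(r-1)$, Hölder's inequality gives
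$$\Big|\sum_kq_k\langle R_kv,\nabla_yf_k\rangle\Big|\le\Big(\sum_kq_k\|R_kv\|^{r'}\Big)^{1/r'}\Big(\sum_kq_k\|\nabla_yf_k\|^r\Big)^{1/r}.$$
By (3), the first factor is at most $\omega(\theta)$, where $\omega(\theta)=\theta^{1/2}$ if $r'\le2$ and $\omega(\theta)=(b^{r'-2}\theta)^{1/r'}$ otherwise. For a standard Gaussian $Z$ in the output space,
$$\int\|\nabla_yf_k\|^r\,dy=r^{-r}\,\mathbb E\|\Sigma_k^{-1/2}Z\|^r\le\Lambda^r\,\mathbb E\|Z\|^r .$$

Apply Pisier's inequality with $y$ and $\Pi u$ fixed, and then integrate over them. This gives $\|F-\bar F\|_r\le C(r,\Lambda,d)\,\omega(\theta)$. Choose $\theta$ to make this at most $\varepsilon/2$, and add (4). ∎

### C.2 Proof of Proposition 2

Choose $\varepsilon$, and then $n$, so that $(e^{-E(\rho)/r}+\varepsilon+L/n)^r\le e^{-E'}$. We may assume $N>n$.

Condition on $y_0$ and on the supervisor's random draws, whose laws do not depend on the model. Then $\ell_{i,t}$ is the density of $\mathbb P_i$ with respect to Gaussian measure on $u_{0:t-1}$ and Lebesgue measure on $y_{1:t}$. The integrals below use this measure. Put $a_{i,t}=(\pi_i\ell_{i,t})^{1/r}$.

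**Step 1: The potential bounds the error.** The quantity $\Phi(a)^n$ is the sum of $a_{i_1}\cdots a_{i_n}$ over ordered tuples of distinct indices. After fewer than $n$ indices are removed, the remaining entries sum to at least the total outside the $n$ largest. Hence
$$\sum_{i\notin\mathcal L_t}a_{i,t}\le\Phi(a_t)\le\sum_ia_{i,t}.$$
It follows that
$$\sum_i\pi_i\mathbb P_i(i\notin\mathcal L_t)=\int\sum_{i\notin\mathcal L_t}a_{i,t}^r\le\int\Phi(a_t)^r,\qquad\Phi(a_0)^r\le\Big(\sum_i\pi_i^{1/r}\Big)^r\le N^\rho .$$

**Step 2: The potential contracts.** Since $\Phi$ is concave and homogeneous of degree one, $\Phi(a')\le\langle\nabla\Phi(a),a'\rangle$. By (1), $a_{i,t+1}=a_{i,t}f_i(u_t,y_{t+1})$ with $f_i$ as in Lemma 1. Thus
$$\Phi(a_{t+1})\le\Phi(a_t)\sum_iq_if_i,\qquad q_i=\frac1n\cdot\frac{\sum_{|S|=n,\,S\ni i}\prod_{k\in S}a_{k,t}}{\sum_{|S|=n}\prod_{k\in S}a_{k,t}} .$$
The $q_i$ depend only on the past, sum to $1$, and are at most $1/n$. Integrating the $r$th power over $(u_t,y_{t+1})$ and applying Lemma 1 gives
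$$\int\Phi(a_{t+1})^r\le e^{-E'}\int\Phi(a_t)^r .$$
Iterating proves the claim. ∎

## Appendix D: Proof of Proposition 3

Fix the true index $i$. Put $\nu_t=\|B_iu_t\|+\|w_t\|+\|\eta_t\|$, and let $W_{t+1}=\mu W_t+\nu_t$ with $W_0=0$. Below, $c\ge1$ depends only on $(\lambda,\Lambda)$.

**Step 1: Bounds on the monitor.** The closed loop can be written as
$$\xi_{t+1}=A_{[i,i]}\xi_t+(H_{[i,j_t]}-H_{[i,i]})o_t+H_{[i,i]}(\eta_t,0)+(B_iu_t+w_t,0).$$
Unrolling with $\|A_{[i,i]}^k\|\le\Lambda\mu^k$ gives
$$\|\xi_t\|\le c(V_t+W_t). \tag{5}$$

We also have $\|\xi_{t+1}\|\le\lambda\|\xi_t\|+\Lambda\nu_t$ and $\|o_t\|\le\Lambda\|\xi_t\|+\nu_t$. Each of $W_t,\nu_t,\dots,\nu_{t+k-1}$ is at most $\mu^{-k}W_{t+k}$. Summing a geometric series and using (5), we obtain under any switching
$$V_{t+k}\le c\lambda^kV_t+C_kW_{t+k}. \tag{6}$$

If controller $i$ is held from time $t$, the contribution of $\xi_t$ to $\|o_{t+k}\|$ is at most $\Lambda^2\mu^k\|\xi_t\|$. Hence
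$$V_{t+\tau}\le c\tau\mu^\tau V_t+C_\tau W_{t+\tau}.$$
Choose $\tau$ with $c\tau\mu^\tau\le1/4$. If an episode of controller $i$ fails, then $V_t<2V_{t+\tau}$, and therefore
$$V_{t+\tau}\le2C_\tau W_{t+\tau}. \tag{7}$$
Call the end of such an episode a *reset*. Time $0$ is also a reset.

**Step 2: Growth since the last reset.** Fix $t$, and let $t_0\le t$ be the last reset. Every completed round whose list contains $i$ has a reset. So $[t_0,t]$ is covered by at most $J+2$ rounds.

Cut this interval into exploration blocks and episodes. Each complete piece $[t',t'']$ satisfies $V_{t''}\le\theta V_{t'}+CW_{t''}$, with

- $\theta=c\lambda^D$ for an exploration block;
- $\theta=c\lambda^\tau$ for a failed episode;
- $\theta=1/2$ for a passed episode.

Let $\beta=2^{-1/(D+n\tau)}$, and divide each multiplier by $\beta^{t''-t'}$. For a passed episode the result is at most $1$. A round has one exploration block and at most $n$ failed episodes. Their normalized multipliers are at least $1$, and their product is at most
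$$\Gamma=2c^{n+1}\lambda^{D+n\tau}.$$
Unroll from (7), use (6) on the final incomplete piece, and apply (5). This yields
$$\|\xi_t\|\le C\,\Gamma^JZ_t,\qquad Z_t=\sum_{k\le t}\beta^{t-k}W_k .$$

**Step 3: Moments.** Since $\|B_i\|_F\le\Lambda\sqrt d$, Minkowski's inequality gives $\|Z_t\|_{L^q}\le C_q\sqrt d$ for every $q\ge1$, uniformly in $t$.

Choose $p'$ with $p<p'<g/\log\lambda$. Since $c$ and $\tau$ do not depend on $D$, we have $\Gamma^{p'}\le e^{gD}$ for all large $D$. Hölder's inequality now gives
$$\mathbb E_i\|\xi_t\|^p\le Cd^{p/2}\big(\mathbb E_i\Gamma^{p'J}\big)^{p/p'}\le Cd^{p/2}\,\mathbb E_ie^{gDJ}.\qquad∎$$

## Appendix E: Proof of Theorem 4

### Part 1: Upper bound in (a)

Choose $p\log\lambda<g<E'<E(\rho)$, and take $n$ from Proposition 2. Run Algorithm 1 with any exploration rule and the lists $\mathcal L_t$ of a prior $\pi$.

If $J\ge m\ge1$, then $i\notin\mathcal L_t$ for some $t\ge mD$. A union bound over $t$ gives
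$$\sum_i\pi_i\mathbb P_i(J\ge m)\le CN^\rho e^{-E'Dm}.$$
Since $g<E'$, Proposition 3 yields $\sum_i\pi_i\sup_t\mathbb E_i\|x_t\|^p\le CN^\rho$. Lemma 9 removes the prior.

### Part 2: A change of measure

Fix $t\ge1$ and $\omega\ge1$. Under a reference law $Q$, let $u_k\sim\mathcal N(0,I_N)$ and $v_k\sim\mathcal N(0,\omega)$, for $0\le k<t$, be independent. Define
$$X=\sum_{k<t}\lambda^{t-1-k}v_k,\qquad L_i=\prod_{k<t}\frac{\varphi_1(v_k-\sqrt s\,u_k(i))}{\varphi_\omega(v_k)} .$$
The variable $X$ is Gaussian with standard deviation at least $\lambda^{t-1}$, so
$$Q(|X|<\varepsilon\lambda^{t-1})\le\varepsilon. \tag{8}$$

**Lemma 10.** *For every supervisor on $\mathcal S_N$ and all $z,\zeta>0$,*
$$P(t,z):=\frac1N\sum_i\mathbb P_i\big(i\notin\{j_0,\dots,j_t\},\ |x_t|\ge z\big)\ \ge\ \mathbb E_Q\big[\min(L_1,\zeta)\,\mathbb 1\{|X|\ge z\}\big]-\frac{(t+1)\zeta}N .$$

*Proof.* Run the supervisor on the sequence $x_{k+1}=\lambda x_k+v_k$, and let $U=\{j_0,\dots,j_t\}$. Under the law $L_i\,dQ$, the variables $v_k-\sqrt s\,u_k(i)$ are independent standard Gaussians, independent of the probes. This sequence therefore follows plant $i$ until controller $i$ is first used. The $i$th probability on the left thus equals
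$$\mathbb E_Q\big[L_i\mathbb 1\{i\notin U,\ |X|\ge z\}\big].$$
Since $|U|\le t+1$,
$$\sum_{i\notin U}L_i\ge\sum_i\min(L_i,\zeta)-(t+1)\zeta .$$
The right side does not involve the supervisor, and the pairs $(L_i,X)$ all have the same law. Multiply by $\mathbb 1\{|X|\ge z\}/N$ and take expectations. ∎

In particular,
$$\mathcal M_p\ge z^p\zeta\Big(Q(L_1\ge\zeta,\ |X|\ge z)-\frac{t+1}N\Big). \tag{9}$$

### Part 3: Lower bound in (a)

Take $\rho=\rho_\star$, $E=E(\rho_\star)$ and $\omega=1+s/r$. Lemma 7 gives $\mathbb E_Q[L_1^{1/r}\mid v]=e^{-tE/r}$. Hence
$$d\widetilde Q=e^S\,dQ,\qquad S=(tE+\log L_1)/r,$$
defines a probability law with the same $v$-marginal as $Q$.

Under $\widetilde Q$, the variable $S$ is a sum of $t$ i.i.d. terms of finite variance. Their mean $\chi$ is the relative entropy between two distinct laws, so $\chi>0$. Put $z=\lambda^{t-1}/4$. By Chebyshev's inequality and (8), there is a constant $c$ such that
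$$\mathcal A=\{|S-t\chi|\le c\sqrt t,\ |X|\ge z\}$$
has $\widetilde Q(\mathcal A)\ge1/2$. Therefore $Q(\mathcal A)\ge\frac12e^{-t\chi-c\sqrt t}$. On $\mathcal A$,
$$L_1\ge\zeta:=\exp\big(r(t\chi-c\sqrt t)-tE\big).$$

Let $t$ be the largest integer with $(t+1)/N\le\frac14e^{-t\chi-c\sqrt t}$. Then $t\chi=\log N-O(\sqrt{\log N})$. Since $\lambda^{pt}=e^{tE}$, inequality (9) gives
$$\mathcal M_p\ge\tfrac14(4\lambda)^{-p}\exp\big(\rho_\star t\chi-(r+1)c\sqrt t\big)=N^{\rho_\star}e^{-O(\sqrt{\log N})}.$$

### Part 4: Lower bounds in (b) and (c)

Take $\omega=1$ and $z=\varepsilon\lambda^{t-1}$. Under $Q$,
$$\log L_1=\sum_{k<t}\Big(\sqrt s\,v_ku_k(1)-\frac s2u_k(1)^2\Big)$$
is an i.i.d. sum whose terms have mean $-s/2$ and positive finite variance.

For (b), put $\zeta=e^{-ts/2+\sqrt t}$. By the central limit theorem, there is $\varepsilon>0$ with $Q(L_1\ge\zeta)\ge3\varepsilon$ for all large $t$. Take $t+1=\lfloor\varepsilon N\rfloor$. Then (8) and (9) give
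$$\mathcal M_p\ge\varepsilon z^p\zeta=\varepsilon(\varepsilon/\lambda)^pe^{\sqrt t}.$$

For (c), fix $\varepsilon\in(0,1/3)$, and put $\zeta=e^{-t(s/2+\varepsilon)}$ and $t+1=\lfloor(1-3\varepsilon)N\rfloor$. The law of large numbers gives $Q(L_1\ge\zeta)\ge1-\varepsilon$ for large $N$. Hence
$$\mathcal M_p\ge\varepsilon(\varepsilon/\lambda)^p\exp\big(t(p\log\lambda-s/2-\varepsilon)\big).$$
Let $N\to\infty$ and then $\varepsilon\to0$.

### Part 5: Upper bound in (c)

Fix a small $\varepsilon>0$, and choose $\rho$ with $E(\rho)>E':=s/2-\varepsilon$. Take $n$ from Proposition 2 and use the uniform prior.

Divide time into periods of length $D=\lceil n/\varepsilon\rceil$. In each period, first apply each controller on the list formed at the start of the period, for one step. Use the remaining steps to continue a cyclic sweep through $[N]$. Every controller is then used in every window of $T=N/(1-\varepsilon)+O(1)$ steps.

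Let $\mathcal B_k$ be the event that controller $i$ is unused at times $t-k,\dots,t-1$. Under $\mathbb P_i$,
$$x_t=\sum_{k=0}^{\min(t-1,T)}\lambda^k\,\mathbb 1_{\mathcal B_k}\big(\sqrt s\,u_{t-1-k}(i)+w_{t-1-k}\big).$$
For $k\ge2D$, the event $\mathcal B_k$ forces the list of the last complete period to omit $i$. That period starts no earlier than $k-2D$. Proposition 2 gives
$$\mathbb P_i(\mathcal B_k)\le N^{1+\rho}e^{-E'(k-2D)},$$
and this bound is trivial for $k<2D$.

By Hölder's inequality, the $p$th moment of the $k$th summand is at most $C\lambda^{pk}\mathbb P_i(\mathcal B_k)^{1-\varepsilon}$. There are $O(N)$ summands, so
$$\sup_t\mathbb E_i|x_t|^p\le N^{O(1)}\exp\big(T(p\log\lambda-(1-\varepsilon)E')\big).$$
Let $N\to\infty$ and then $\varepsilon\to0$. ∎

## Appendix F: Proof of Theorem 5

**Part (a).** Since $E(\rho)/\rho\to\frac12\log(1+s)$, we can choose $\rho$ and $E'<E(\rho)$ with
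$$(1+\varepsilon/2)E'>\frac\rho2\log(1+s).$$
At $t_1=\lceil(1+\varepsilon/2)T_N\rceil$, Proposition 2 bounds the list error by $N^{-\Omega(1)}$, for every full-support prior.

At $t_2=\lfloor(1+\varepsilon)T_N\rfloor$, return the $k\in\mathcal L_{t_1}$ that maximizes $\ell_{k,t_2}/\ell_{k,t_1}$. If the list contains the true index, Lemma 8 and Markov's inequality bound the conditional error by $n(1+s)^{-(t_2-t_1)/4}=o(1)$. Lemma 9 removes the prior.

**Part (b).** Apply Lemma 10 with $\omega=1+s$, $\zeta=N^{1-\varepsilon/2}$ and $z=\lambda^{t-1}/t$. Under $dQ_1=L_1\,dQ$, the $v$-marginal is unchanged, and $t^{-1}\log L_1\to\frac12\log(1+s)$ in probability. Therefore
$$P(t,z)\ge Q_1(L_1\le\zeta,\ |X|\ge z)-(t+1)N^{-\varepsilon/2}=1-o(1).\qquad∎$$

## Appendix G: Proof of Theorem 6

### Part 1: Upper bound

The proof of the graph lemma in [1, Appendix B] shows that every probability vector $q$ satisfies
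$$\sum_iq_i\sum_{j\to i}q_j\ge\frac1{2\alpha}.$$
By the minimax theorem, there is a distribution $\pi$ with $\sum_{j\to i}\pi_j\ge1/(2\alpha)$ for every $i$. This is the fractional domination bound of [20].

Put $E'=(1-(1+s)^{-1/4})/(2\alpha h)$, and choose $g$ with $p\log\lambda<g<E'$. Run Algorithm 1 with $n=1$, listing a maximum-likelihood model. Take $D$ to be a multiple of $h$. Explore in windows of length $h$, drawing a fresh controller from $\pi$ for each window.

Fix $k\ne i$. By Lemma 8, each exploration window multiplies the conditional mean of $Y$ by at most $1-hE'\le e^{-hE'}$. Between windows, $Y$ is a nonnegative supermartingale. Let $t_m$ be the time at which the $m$th list is formed. Optional stopping gives
$$\mathbb E_i\big[Y_{t_m}\mathbb 1\{t_m<\infty\}\big]\le e^{-E'Dm}.$$
Listing $k$ requires $Y_{t_m}\ge1$. A union bound over $k$ and over rounds from $m$ onward gives $\mathbb P_i(J\ge m)\le CNe^{-E'Dm}$. Proposition 3 completes the proof.

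### Part 2: Lower bound

**Step 1: The family.** Split $[N]$ into $\alpha$ equal groups, and write $i\sim j$ if $i$ and $j$ share a group. Put $b=\sqrt{s/(2-s)}\le\sqrt s$. The state $(x^1,x^2,x^3)\in\mathbb R\times\mathbb R\times\mathbb R^N$ is observed exactly, and $\sigma_w=1$. The input lies in $\mathbb R^N\times\mathbb R\times\mathbb R^N$. Plant $i$ is
$$x^1_{t+1}=\lambda x^1_t+\frac{\bar u^1_t(i)}N+w^1_t,\qquad x^2_{t+1}=2\bar u^2_t+w^2_t,\qquad x^3_{t+1}=\frac{\bar u^3_t(i)}Ne_i+w^3_t .$$

Controller $j$ adds $-N\lambda x^1_te_j$ to the first input and $Nbx^2_t\sum_{k\sim j}e_k$ to the third. Thus
$$A_{[i,j]}(x^1,x^2,x^3)=\big(\lambda\mathbb 1\{i\ne j\}x^1,\ 0,\ b\mathbb 1\{i\sim j\}x^2e_i\big).$$
We have $\|A_{[i,i]}\|\le1$ and $A_{[i,i]}^2=0$, and Assumption 1 holds with $\Lambda=\max\{2,\lambda\}$.

**Step 2: Its graph.** Let $h=2$, $\gamma=2b$ and $\sigma^2=1+b^2$, so that $\gamma^2/(2\sigma^2)=s$.

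If $i\sim j$, let $a$ select the coordinate $x^3(i)$. Under plant $i$, its response has norm $(4b^2+N^{-2})^{1/2}>\gamma$ and its conditional variance is $1+b^2$. Under every other plant its response is zero. Also $\sum_{k=0}^2\|a^\top A_{[i,j]}^k\|^2=1+b^2$. So $j\to i$ is an edge, both for Assumption 3 and in the sense of [1].

If $i\not\sim j$, take $k\ne i$ in the group of $i$. Then $\|G_{[i,j]}-G_{[k,j]}\|=O(1/N)<\gamma$, so there is no edge.

**Step 3: Change of measure.** Let $t=\lfloor N/20\rfloor$. Let $Q$ be the law, up to time $t$, of the supervisor run on
$$x^1_{k+1}=\lambda x^1_k+w^1_k,\qquad x^2_{k+1}=2u^2_k+w^2_k,\qquad x^3_{k+1}=w^3_k .$$
Let $P_i'$ be the law for plant $i$ with the feedback into the first input removed. It agrees with $\mathbb P_i$ until controller $i$ is used. Since $u_k$ is independent of $(j_k,x_k)$, the chain rule gives
$$\mathrm{KL}(Q\|P_i')=\sum_{k<t}\Big(\frac1{N^2}+\frac{b^2}2\,\mathbb E_Q\big[\mathbb 1\{i\sim j_k\}(x^2_k)^2\big]\Big).$$
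As $\mathbb E_Q(x_k^2)^2\le5$, the average over $i$ is at most $t(N^{-2}+5s/(2\alpha))$.

Consider the events
$$\mathcal A_i=\{i\notin\{j_0,\dots,j_{t-1}\},\ |x^1_t|\ge\lambda^{t-1}/20\}.$$
By (8), their average $Q$-probability is at least $0.9$. Let $\bar P$ be the average of $\mathbb P_i(\mathcal A_i)=P_i'(\mathcal A_i)$. Data processing for relative entropy, with $i$ uniform, gives
$$0.9\log(1/\bar P)\le\log2+t\big(N^{-2}+5s/(2\alpha)\big).$$
Hence $\bar P\ge e^{-1-3st/\alpha}$, and
$$\mathcal M_p\ge e^{-1}(20\lambda)^{-p}\exp\big(t(p\log\lambda-3s/\alpha)\big)=e^{\Omega(N)}.\qquad∎$$
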